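# A Sharp Overcompleteness Threshold for Benign Landscapes in Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how overcomplete a random dictionary $A\in\mathbb R^{n\times m}$ can be before the maximization of $\|A^\top q\|_p^p$ over the sphere acquires spurious solutions. Qu, Zhai, Li, Zhang and Zhu proved that the $\ell^4$ landscape is globally benign for overcompleteness $K=m/n$ below about $3$, and asked about $K\gg1$. For Gaussian dictionaries and large even $p$, we prove a sharp transition at $p=2\log K$. Above it there are exactly $2m$ local optimizers, one next to each signed atom, and every other critical point is a strict saddle. Below it there are at least $p^{n/5}$ local optimizers that are almost orthogonal to all atoms. Thus a cumulant loss of logarithmic order is globally benign at every polynomial overcompleteness. For worst-case incoherent tight frames the threshold is instead $K=p-1$, so the constant $3$ for the $\ell^4$ loss cannot be improved.

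## 1 Introduction

Sparse models are most flexible when they have many more features than dimensions. Such features are usually learned by local search on a nonconvex loss, and the strongest justification for local search is a landscape with no spurious local minimizers. We ask how much overcompleteness such a landscape can tolerate, in two related problems.

- **Overcomplete dictionary learning (ODL).** Given $Y=AX$ with $X$ sparse, find the columns (atoms) $a_1,\dots,a_m$ of $A\in\mathbb R^{n\times m}$, where $K=m/n>1$.
- **Overcomplete tensor decomposition.** Given $\sum_i a_i^{\otimes p}$, find the $a_i$.

Both lead to the problem

$$\min_{q\in\mathbb S^{n-1}}\ \varphi_p(q):=-\tfrac1p\|A^\top q\|_p^p. \tag{1.1}$$

**Prior work on the landscape.** Global geometry is well understood for complete dictionaries [SQW17] and orthogonal tensors [GHJY15]. Sanjabi et al. [SBRL19] allow nonorthogonal components, with $m=O(\sqrt n)$ in the random case. The closest result is that of Qu et al. [QZL+19]: for sufficiently incoherent unit norm tight frames, $\varphi_4$ is globally benign when $K<3$. They conjectured that this persists for $n\ll m\le n^2$, and proposed studying Gaussian dictionaries and designing better losses.

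For large $K$, the known results cover only part of the sphere. Ge and Ma [GM17] exclude spurious optimizers of $\varphi_4$ among points whose value beats a random guess by a small margin. Kileel, Klock and Pereira [KKP21] obtain level-set results for a modified objective. Muller, Robeva and Usevich [MRU22] study local attraction to the components when the order is high.

Moments of order logarithmic in the overcompleteness also appear in sum-of-squares algorithms [BKS15, MSS16], which do not describe the landscape. To our knowledge, no earlier result shows that (1.1) is globally benign for highly overcomplete random dictionaries, or locates where it stops being so.

**Contributions.** Our main result can be summarized as follows.

> For a Gaussian dictionary, the loss of order $p$ is globally benign up to overcompleteness $K=e^{(1/2+o(1))p}$, and no further.

1. If $p\ge(2+\varepsilon)\log K$, then $\varphi_p$ has exactly $2m$ local minimizers and is quantitatively strict saddle on the whole sphere. The same holds for an empirical ODL loss.
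2. If $p\le(2-\varepsilon)\log K$, then $\varphi_p$ has at least $p^{n/5}$ spurious local minimizers.
3. For worst-case incoherent tight frames, the threshold is $K=p-1$.

The first two statements require $p\ge p_0(\varepsilon)$. The third holds for every even $p\ge4$.

**Organization.** Section 2 treats Gaussian dictionaries and Section 3 treats incoherent frames. Section 4 lists open questions. All proofs are in the appendices.

## 2 Overcomplete Gaussian Dictionaries

### 2.1 Basic Assumptions

Logarithms are natural. We write $p$ for the order of the loss and $N$ for the number of samples.

**Assumption 2.1 (Gaussian dictionary).** The atoms are independent $\mathcal N(0,I/n)$ vectors, $2n\le m\le\exp(n^{1/20})$, and $p\le n^{1/10}$ is even.

**Assumption 2.2 (Bernoulli–Gaussian code).** The entries of $X\in\mathbb R^{m\times N}$ are i.i.d. products of a $\mathrm{Ber}(\theta)$ variable and an independent standard Gaussian. Their $p$th cumulant $\kappa_p$ is nonzero.

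**Remark 1.** Both $K$ and $p$ may be constant or may grow with $n$. The cumulant $\kappa_p$ is a polynomial of degree $p/2$ in $\theta$, so Assumption 2.2 excludes at most $p/2$ sparsity levels.

### 2.2 Problem Formulation

Cumulants add over independent variables. For a column $y$ of $Y$, the $p$th cumulant of $q^\top y$ is therefore $\kappa_p\|A^\top q\|_p^p$. Let $\widehat\kappa_p(q^\top Y)$ be the $p$th cumulant of the empirical distribution of the entries of $q^\top Y$. We consider

$$\min_{q\in\mathbb S^{n-1}}\ \widehat\varphi_p(q):=-\frac{\widehat\kappa_p(q^\top Y)}{p\,\kappa_p}. \tag{2.1}$$

Its large-sample limit is $\varphi_p$. For $p=4$, this limit is the asymptotic objective of [QZL+19].

### 2.3 Geometric Analysis of the Optimization Landscape

Put $S(q)=\|A^\top q\|_p^p$. Let $\mathcal C_i^\pm$ be the cap of angular radius $\arctan(1/\sqrt{2p})$ centered at $\pm a_i/\|a_i\|$.

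**Theorem 2.3 (Sharp threshold for the global geometry).** For every $\varepsilon\in(0,1)$ there are $p_0,c>0$ such that the following holds under Assumption 2.1, for $p\ge p_0$ and $n\to\infty$.

1. *(No spurious minimizers.)* Suppose $p\ge(2+\varepsilon)\log K$. With probability $1-o(1)$, $\varphi_p$ has exactly $2m$ local minimizers. Each cap $\mathcal C_i^\pm$ contains one, within distance $n^{-p/3}$ of its center. On the caps, $\operatorname{Hess}\varphi_p\succeq S/4$. Every point outside the caps satisfies
$$\lambda_{\min}(\operatorname{Hess}\varphi_p)\le-\frac{\varepsilon}{32}S\qquad\text{or}\qquad\|\operatorname{grad}\varphi_p\|\ge\frac{S}{2\sqrt p}.$$

2. *(Exponentially many spurious minimizers.)* Suppose $p\le(2-\varepsilon)\log K$. With probability at least $1-e^{-cp}-o(1)$, $\varphi_p$ has at least $p^{n/5}$ nondegenerate local minimizers $q$ with
$$\max_i\frac{|\langle a_i,q\rangle|}{\|a_i\|}\le2\sqrt{\frac{\log K}{n}}.$$

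**Corollary 2.4 (Finite samples).** In the setting of part 1, suppose also that Assumption 2.2 holds and $N\ge m^{Cp}\max(1,\kappa_p^{-2})$, where $C$ is an absolute constant. Then the conclusions of part 1 hold for $\widehat\varphi_p$, with the gradient and curvature bounds halved.

**Remark 2.** The whole range $m\le n^2$ considered in [QZL+19] is benign at order $(2+\varepsilon)\log n$. We add three comments.

- Part 1 controls every point of the sphere. From any starting point, gradient and curvature steps reach a cap in $\mathrm{poly}(n)$ iterations (Appendix B.3).
- A generic form of degree $p$ has fewer than $p^n$ critical points on the sphere [CS13]. So the count in part 2 is optimal up to the constant in the exponent.
- Our $p_0$ is large, and the theorem does not decide the Gaussian case at $p=4$. At order $p\asymp\log K$, the sample bound is polynomial for constant $K$ and quasi-polynomial for polynomial $K$.

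**Sketch of the analysis.** Let $z_i=\sqrt n\langle a_i,q\rangle$. Away from the atoms, the spherical Laplacian of $z_i^p$ is approximately $np\,z_i^{p-2}(p-1-z_i^2)$. So only atoms with $z_i^2$ above about $p$ help to create a local maximum of $\sum_i z_i^p$. Each of them also creates an ascent direction toward itself, and order $n$ of them are needed to hold $q$ in place. The $n$th largest $z_i^2$ is about $2\log K$, which explains the threshold.

For part 2, we plant an almost exact critical point with definite Hessian and show that the planting barely changes the law of $A$. This follows the quiet planting strategy for random constraint problems [AC08, KZ09]. We write the constraint on the gradient as a Fourier integral, as in physics calculations of complexity [BM80], so that the second moment factors over the atoms. Hypercontractivity controls the low frequencies, and homogeneity of the phase controls the high ones. Subag [Sub17] used second moments to count critical points of spherical spin glasses, but our objective is not a Gaussian field.

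## 3 Incoherent Tight Frames

A unit norm tight frame (UNTF) satisfies $\|a_i\|=1$ and $AA^\top=KI$. Its coherence is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$.

**Theorem 3.1 (Worst-case threshold).** Fix an even $p\ge4$.

1. Fix $K_0<p-1$. For UNTFs with $K\le K_0$, every second-order critical point of $\varphi_p$ is within $o(1)$ of a signed atom, uniformly as $\mu\to0$.
2. For every large odd $n$ and every $m$ with $(p-1)n\le m\le n^{3/2}$, there is a UNTF with $\mu\le C\sqrt{\log n/n}$ for which $\varphi_p$ has a nondegenerate local minimizer $q$ with $\|A^\top q\|_\infty=\sqrt{K/n}$.

**Remark 3.** Part 1 extends the $p=4$ result of [QZL+19] and uses their test direction. Part 2 shows that their conjecture fails from $K=3$ onward if it is read for all incoherent UNTFs. Randomness raises the admissible overcompleteness from linear to exponential in $p$.

## 4 Conclusion & Future Work

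A single vector on the sphere suffices for a globally benign formulation of highly overcomplete dictionary learning. Among losses of large order, $2\log(m/n)$ is the order needed.

**Small orders.** Our thresholds are asymptotic in $p$. We do not determine the critical overcompleteness of Gaussian dictionaries at a fixed small order.

**Dynamics below the threshold.** Part 2 does not estimate the basins of the spurious minimizers. Random initialization may avoid them for some range of $K$.

**Convolutional dictionaries.** Part 1 uses only incoherence and spectral bounds for $A$ and its column submatrices. Sharp bounds of this kind for random filters would give a convolutional analogue.

## Appendix A. Notations and Basic Tools

In Appendices B and C, let $g_i=\sqrt n\,a_i$ and $G=[g_1\cdots g_m]$. For a unit vector $q$, set $z_i=\langle g_i,q\rangle$ and $b_i=g_i-z_iq$. We rescale $S$ to $\sum_i z_i^p$ and *maximize* $f=S/p$. On the tangent space $q^\perp$,

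$$\operatorname{grad}f=\sum_i z_i^{p-1}b_i,\qquad \operatorname{Hess}f=(p-1)\sum_i z_i^{p-2}b_ib_i^\top-S\,I. \tag{A.1}$$

Positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. We use the following standard facts.

**(F1)** The largest singular value of an $n\times k$ standard Gaussian matrix is at most $\sqrt n+\sqrt k+x$, and the smallest is at least $|\sqrt n-\sqrt k|-x$. Each bound fails with probability at most $e^{-x^2/2}$.

**(F2)** Let $0\preceq U\preceq I_m$, and let $\Gamma$ be standard Gaussian with $m$ rows and at most $n$ columns. With probability $1-2e^{-n}$,
$$\lambda_{\max}(\Gamma^\top U\Gamma)\le\operatorname{tr}U+C\big(\sqrt{n\operatorname{tr}U^2}+n\big).$$
This is Bernstein's inequality on a $1/4$-net, applied to the centered matrix.

**(F3)** [Jan97] Write $h_k$ for the degree-$k$ Hermite component of $h$. Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $R$. Components of different degrees are uncorrelated, and
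$$|\mathbb E\,h_k(X)\overline{h_k'(X')}|\le\|R\|^k\|h_k\|_2\|h_k'\|_2.$$
Hypercontractivity gives $\sum_k\rho^k\|h_k\|_2^2\le\|h\|_{1+\rho}^2$ for $\rho\in[0,1]$.

**(F4)** [CW01] A nonzero polynomial $\Phi$ of degree $p$ in Gaussian variables satisfies $\mathbb P(|\Phi|\le x\|\Phi\|_2)\le Cp\,x^{1/p}$.

**(F5)** (Wilks' distribution.) Let $R$ be the $2\times2$ matrix of inner products between two independent uniform orthonormal pairs in $\mathbb R^n$. Then $\Delta=\det(I-R^\top R)$ is distributed as a product of independent $\mathrm{Beta}(\frac{n-2}2,1)$ and $\mathrm{Beta}(\frac{n-3}2,1)$ variables. Hence, for $2k<n-3$,
$$\mathbb E\Delta^{-k}=\frac{(n-2)(n-3)}{(n-2-2k)(n-3-2k)}.$$

**(F6)** A Gaussian variable $X$ with any mean satisfies $\mathbb E\min(1,X^2)\ge c\min(1,\mathbb EX^2)$, by the Paley–Zygmund inequality.

## Appendix B. The Landscape Above the Threshold

Assume $p\ge(2+\varepsilon)\log K$, so that $m\le ne^{p/2}$. Let $\delta=n^{-0.45}$. By Gaussian tail bounds, (F1) and union bounds, the following hold with probability $1-o(1)$.

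- Every entry of $G^\top G/n-I$ has modulus at most $\delta$.
- The singular values of $G$ lie in $[\sqrt m/4,\,3\sqrt m]$. By Jensen's inequality, $S\ge m4^{-p}$ everywhere.
- For every $k$ and every set $J$ of $k$ columns,
$$\|G_J\|\le2\sqrt n+\sqrt k+\sqrt{2k\log(em/k)}. \tag{B.1}$$

We work on this event.

### B.1 Curvature Away from the Atoms

**Lemma B.1 (Few large correlations).** Let $t^2=(1-\varepsilon/8)p$. For every unit $q$, the set $J=\{i:|z_i|>t\}$ satisfies $\sum_{i\in J}z_i^2\le\|G_J\|^2\le Cn$.

*Proof.* Let $k=|J|\ge1$ and $x=\max(1,n/k)$. By (B.1),
$$t\sqrt k\le\|G_J\|\le\sqrt k\,\big(\sqrt{2\log K}+5\sqrt x\big).$$
Since $t-\sqrt{2\log K}\ge c\sqrt p$, we get $x\ge cp>1$. Thus $k\le Cn/p$, and $\|G_J\|\le\sqrt{kp}+5\sqrt n\le C\sqrt n$. ∎

**Lemma B.2.** If $\operatorname{Hess}f(q)\preceq\varepsilon S/32$, then $q$ makes an angle $\alpha$ with some signed atom such that $\sin\alpha\le1/10$.

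*Proof.* Taking the trace in (A.1) gives
$$(p-1)\sum_i z_i^{p-2}(\|g_i\|^2-z_i^2)\le(1+\varepsilon/32)\,nS.$$
For large $p_0$ and $n$, this implies $p\sum_i z_i^{p-2}\le(1+\varepsilon/16)S$. Hence
$$\sum_{i\notin J}z_i^p\le t^2\sum_i z_i^{p-2}\le(1-\varepsilon/16)S.$$
Label the atoms so that $|z_1|$ is largest. By Lemma B.1,
$$S\le\frac{16}\varepsilon\sum_{i\in J}z_i^p\le Cn\,z_1^{p-2}.$$
The Hessian bound in the direction $b_1$ gives $(p-1)z_1^{p-2}\|b_1\|^2\le2S$. So $\|b_1\|^2\le Cn/p$, which proves the claim for large $p_0$. ∎

### B.2 Geometry Near the Atoms

*Proof of Theorem 2.3, part 1.* By Lemma B.2, it remains to consider $q$ at angle $\alpha$ from $\pm g_1$, say, with $\sin\alpha\le1/10$. There $|z_1|\ge0.9\sqrt n$, and $|z_j|\le\sqrt n/9$ for $j\ne1$.

Let $M=\sum_{j\ne1}z_j^{p-2}g_jg_j^\top$. Splitting the sum according to membership in $J$ gives
$$\|M\|\le Cn(\sqrt n/9)^{p-2}+9m\,p^{p/2}\le C9^{-p}n^{p/2}.$$
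The atoms $j\ne1$ therefore contribute at most $p\|M\|\le2^{-p}z_1^p$ to each of $S$, the gradient and the Hessian.

The gradient of the first term points toward the signed atom and has norm $z_1^p\tan\alpha$. Its Hessian is at most $z_1^p\big((p-1)\tan^2\alpha-1\big)$. Consequently:

- If $\tan\alpha\ge1/\sqrt{2p}$, the component of $\operatorname{grad}f$ toward the atom is at least $S/(2\sqrt p)$.
- If $\tan\alpha\le1/\sqrt{2p}$, then $\operatorname{Hess}f\preceq-S/4$ and $S\ge n^{p/2}/2$.

The $2m$ caps are disjoint and geodesically convex. On each of them $f$ is strictly concave, and its gradient points inward at the boundary. So each cap contains exactly one critical point, a local maximizer, and there are no other local maximizers.

At the center of a cap, $\|\operatorname{grad}f\|\le2m(2\delta)^{p-1}n^{p/2}$. By strong concavity, the maximizer is within $16m(2\delta)^{p-1}\le n^{-p/3}/2$ of the center. ∎

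### B.3 From Geometry to Optimization

Hölder's inequality and $S\ge m4^{-p}$ give $\sum_i|z_i|^{p-k}\le4^kS$ for $k\le3$. So the first three derivatives of $\log S$ are bounded by $\mathrm{poly}(n)$. Its range has length $O(p\log n)$.

If $\|\operatorname{grad}\log S\|\le1$ and $\operatorname{Hess}\log S\preceq I$, then $\|\operatorname{grad}f\|\le S/p$ and $\operatorname{Hess}f\preceq2S/p$, so $q$ lies in a cap. At every other point, a gradient or curvature step increases $\log S$ by $1/\mathrm{poly}(n)$. This proves the iteration bound in Remark 2.

## Appendix C. The Landscape Below the Threshold

Assume $p\le(2-\varepsilon)\log K$, so that $K\ge e^{p/2}$. We use a large constant $\Lambda=\Lambda(\varepsilon)$, fixed in Lemma C.4. The constants $c,C$ do not depend on $\Lambda$, while $C_\Lambda$ may. We choose $p_0$ last.

### C.1 Truncated Moments

Let $z$ be standard Gaussian, with density $\gamma$. Define $s$ by $\mathbb P(|z|>s)=\Lambda/K$. For large $p_0$,
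$$(1+\varepsilon/3)p\le s^2\le2\log K.$$
Write $\mathbb E_s[\,\cdot\,]=\mathbb E[\,\cdot\,;|z|\le s]$, and define
$$w(z)=(z/s)^p,\qquad B=K\,\mathbb E_sw^2,\qquad \psi(z)=\sqrt{\frac pB}\,\frac{w(z)}z,\qquad u(z)=(p-1)\frac{w(z)}{z^2}.$$
On $[-s,s]$, each of $w$, $u$ and $\sqrt B|\psi|$ is at most $1$. For $\tilde f=s^{-p}f$ and $V(q)=\sum_i\psi(z_i)b_i$, formula (A.1) becomes
$$\operatorname{grad}\tilde f=\sqrt{B/p}\;V,\qquad\operatorname{Hess}\tilde f=\sum_iu(z_i)b_ib_i^\top-\sum_iw(z_i)\,I. \tag{C.1}$$
Finally, set
$$\mathcal I=[\sqrt p/4,\ \min(s,2\sqrt p)],\qquad Q(\lambda)=K\,\mathbb E[\min(1,\lambda^2\psi^2);\,z\in\mathcal I].$$

**Lemma C.1.**

(a) $B\ge c\Lambda\ge1$ and $K\mathbb E_s[u-w]\le2\Lambda$.

(b) $K\mathbb E[w^2+B\psi^2+u^2;\ z^2\le(1+\varepsilon/6)p]\le e^{-cp}B$.

(c) $K\mathbb E_s\psi^2\le2$, $\ K\mathbb E_su^2\le2B$, and $K\mathbb E_s[w(u-w)]\le-\varepsilon B/8$.

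(d) $Q(\lambda)\ge c\min(\lambda^c,\sqrt K)$ for $\lambda\ge1$.

*Proof.* (a) We have $w\ge c$ when $s-1/s\le|z|\le s$. This event has probability at least $2\gamma(s)/s\ge\Lambda/K$. Integrating $(z^{p-1}\gamma)'$ gives $\mathbb E_s[u-w]=2\gamma(s)/s\le2\Lambda/K$.

(b) On this range, the integrand is at most $Cp^2z^{2p-4}s^{-2p}$. For $0<z\le\sqrt{4p/3}$, the logarithmic derivative of $z^{2p-4}\gamma(z)$ is at least $c\sqrt p$. So the integral is at most $e^{-cp}$ times the integral of $w^2\gamma$ over $(1+\varepsilon/4)p\le z^2\le(1+\varepsilon/3)p$.

(c) For $z^2\ge(1+\varepsilon/6)p$, we have $B\psi^2\le w^2$ and $u\le(1-\varepsilon/7)w$. Combine this with (b).

(d) The mass of $z^{2p}\gamma$ on $[2\sqrt p,\infty)$ is less than its mass on $[\sqrt{2p},2\sqrt p]$. Together with (b), this gives $K\mathbb E[w^2;z\in\mathcal I]\ge cB$. Since $w^2/(4B)\le\psi^2\le1$ on $\mathcal I$, we get $Q(1)\ge c$.

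Define $\zeta>0$ by $\lambda\psi(\zeta)=1$. Then
$$\lambda Q'(\lambda)=2K\,\mathbb E[\lambda^2\psi^2;\ z\in\mathcal I,\ z<\zeta].$$
If $\zeta\ge\max\mathcal I$, this equals $2Q$. If $\sqrt p/2\le\zeta<\max\mathcal I$, the interval $[\zeta-\zeta/p,\zeta]$ contributes at least $cK\gamma(\zeta)\zeta/p\ge cK\,\mathbb P(z>\zeta)$. In both cases $\lambda Q'\ge cQ$, so $Q(\lambda)\ge c\lambda^c$ as long as $\zeta\ge\sqrt p/2$.

If $\zeta<\sqrt p/2$, then $Q\ge K\,\mathbb P(\sqrt p/2\le z\le\sqrt p)\ge Ke^{-p/7}\ge\sqrt K$. ∎

### C.2 A Weight That Selects Local Maximizers

Let $\tau=\tau_0\sqrt{\Lambda/B}$ and
$$r(z)=(1+\tau w(z))\,\mathbf 1\{|z|\le s\}.$$
By Lemma C.1(a) and (c), we can choose $\tau_0$, depending only on $\varepsilon$, so that
$$K\,\mathbb E[r(u-w)]\le-\sqrt{\Lambda B}. \tag{C.2}$$
We have $1\le r\le C$ on $[-s,s]$, and $\mathbb E(r-1)^2\le C_\Lambda/K$.

Put $\eta=m^{-10}$, and let $d\nu(\omega)=e^{-\eta^2\|\omega\|^2/2}d\omega$ on $q^\perp$. For $g\sim\mathcal N(0,I_n)$ and $z=\langle g,q\rangle$, define
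$$h_{q,\omega}(g)=r(z)\,e^{\mathrm i\psi(z)\langle\omega,g\rangle},\qquad H(\omega)=\mathbb Eh_{q,\omega}=\mathbb E\big[re^{-\|\omega\|^2\psi^2/2}\big].$$
With $dq$ the uniform probability measure, set
$$L(q)=\int\prod_{i=1}^mh_{q,\omega}(g_i)\,d\nu(\omega),\qquad Z=\int L(q)\,dq.$$
The Gaussian Fourier transform shows that $L(q)$ is a positive constant times
$$\prod_ir(z_i)\cdot\exp\big(-\|V(q)\|^2/2\eta^2\big). \tag{C.3}$$
In particular $L\ge0$.

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$. For $\|\omega\|\le1$, Lemma C.1(c) gives $H(\omega)\ge\mathbb Er-C/K$. Hence
$$\mathbb EZ=\int H^m\,d\nu\ge C^{-n}v_{n-1}(\mathbb Er)^m. \tag{C.4}$$

### C.3 Decay at High Frequencies

Let $q'$ be a second unit vector and $z'=\langle g,q'\rangle$.

**Lemma C.2 (Homogeneous phases).** Let $W$ be $r(z)$ or $r(z)r(z')$, and let $D=\{W>0\}$. Let $\Phi$ be a homogeneous polynomial of degree $p$ on a four-dimensional subspace containing $q$ and $q'$. Suppose that, for some $\lambda\ge0$,
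$$K\,\mathbb E[\min(1,x^2\Phi^2);D]\ge c\,Q(x\lambda)\quad\text{for all }x>0. \tag{C.5}$$
Then $|\mathbb E\,We^{\mathrm i\Phi}|^K\le C(\mathbb EW)^K(1+\lambda)^{-10}$.

*Proof.* We may take $g\in\mathbb R^4$ and $\lambda\ge1$. Note that $1/2\le\mathbb EW\le C$, and that $W\ge1$ on the star-shaped set $D$.

*Case 1: $\log\lambda\le K^{1/3}$.* Let $\Phi_0$ be the argument of $\mathbb EWe^{\mathrm i\Phi}$. For $t\in[1/2,1]$, the map $g\mapsto t^{1/p}g$ sends $D$ into itself, increases the Gaussian density, and has Jacobian at least $1/2$. Therefore
$$\mathbb EW-|\mathbb EWe^{\mathrm i\Phi}|\ge\mathbb E[1-\cos(\Phi-\Phi_0);D]\ge\tfrac12\mathbb E[1-\cos(t\Phi-\Phi_0);D].$$
The average of $\cos(t\Phi-\Phi_0)$ over $t$ is at most $|\sin(\Phi/4)/(\Phi/4)|\le1-c\min(1,\Phi^2)$. By (C.5),
$$|\mathbb EWe^{\mathrm i\Phi}|^K\le(\mathbb EW)^Ke^{-cQ(\lambda)}.$$
Lemma C.1(d) finishes this case.

*Case 2: $\log\lambda>K^{1/3}$.* Taking $x=1/\lambda$ in (C.5) gives $\|\Phi\|_2^2\ge c\lambda^2/K\ge\lambda$.

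Along each ray, the product of $W$ and the radial Gaussian density has total variation at most $C$. Also $|\int_0^Te^{\mathrm iat^p}dt|\le3|a|^{-1/p}$ for all $T$. Integrating by parts along rays and then using (F4), we obtain
$$|\mathbb EWe^{\mathrm i\Phi}|\le C\,\mathbb E\min\big(1,\|g\|\,|\Phi(g)|^{-1/p}\big)\le C\,\mathbb P(|\Phi|\le\lambda^{1/4})+C\lambda^{-1/(4p)}\le Cp\,\lambda^{-1/(4p)}.$$
Since $p\le2\log K$, this is at most $\frac12\lambda^{-1/(8p)}$. Raise it to the power $K\ge80p$. ∎

Consider two pairs $(q,\omega)$ and $(q',\omega')$, and put $\mathcal J=\mathbb E\,h_{q,\omega}\overline{h_{q',\omega'}}$. Since $h_{-q,-\omega}=h_{q,\omega}$, we may assume that the angle $\alpha$ between $q$ and $q'$ lies in $(0,\pi/2]$. A subscript $\perp$ denotes projection onto $\{q,q'\}^\perp$. Set $\alpha_0=p^{-1/4}$.

**Lemma C.3.** We have $H(\omega)^K\le C(\mathbb Er)^K(1+\|\omega\|)^{-10}$. Moreover,
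$$|\mathcal J|^K\le C_\Lambda(\mathbb Er)^{2K}(1+\lambda)^{-10},$$
where
$$\lambda=\begin{cases}\max(\|\omega\|,\|\omega'\|),&\alpha>\alpha_0,\\[2pt] \|\omega_\perp-\omega'_\perp\|+\dfrac\alpha{\alpha_0}\max(\|\omega_\perp\|,\|\omega'_\perp\|),&\alpha\le\alpha_0.\end{cases}$$

*Proof.* For the first claim, apply Lemma C.2 to $\Phi=\psi(z)\langle\omega,g\rangle$. Condition (C.5) follows from (F6).

For the second, note that $\mathbb E\,r(z)r(z')\le(\mathbb Er)^2+C_\Lambda/K$. It therefore suffices to verify (C.5) for
$$\Phi=\psi(z)\langle\omega-\chi\omega',g\rangle,\qquad\chi=(z'/z)^{p-1}.$$
Write $z'=z\cos\alpha+y\sin\alpha$, with $y$ standard Gaussian and independent of $z$. Restrict to $z\in\mathcal I$ and $y\in[-2,-1]$. This event lies in $D$. Conditionally on $(z,y)$, the variable $\langle\omega-\chi\omega',g\rangle$ is Gaussian. By (F6), it is enough to show that its conditional $L^2$ norm is at least $c\lambda$.

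*Suppose $\alpha>\alpha_0$.* By symmetry, assume $\|\omega\|\ge\|\omega'\|$. We have $|\chi|\le(\cos\alpha_0)^{p-1}\le e^{-\sqrt p/4}$. The conditional norm of $\langle\omega,g\rangle$ is at least $\|\omega\|$, because $\omega\perp q$ and $|y|\ge1$. That of $\chi\langle\omega',g\rangle$ is at most $C\sqrt p\,|\chi|\,\|\omega'\|\le\|\omega\|/2$.

*Suppose $\alpha\le\alpha_0$.* By symmetry, assume $\|\omega_\perp\|\ge\|\omega'_\perp\|$. Now $0\le z'\le z-\sin\alpha$ and $z\le2\sqrt p$. Thus $\chi\ge0$ and
$$1-\chi\ge c\min(1,\sqrt p\,\alpha)\ge c\,\alpha/\alpha_0.$$
The conditional standard deviation is $\sigma=\|\omega_\perp-\chi\omega'_\perp\|$. The triangle inequality gives $\sigma\ge(1-\chi)\|\omega_\perp\|$, and then $\|\omega_\perp-\omega'_\perp\|\le2\sigma$. Hence $\sigma\ge c\lambda$. ∎

### C.4 Geometry at the Planted Point

Call $q$ *good* if
$$\max_i|z_i|\le s,\qquad\|V(q)\|\le2\eta\sqrt n,\qquad\operatorname{Hess}\tilde f(q)\preceq-n.$$
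Let $Z_{\rm good}$ be the integral of $L$ over the good points.

**Lemma C.4.** If $\Lambda$ is large enough, then $\mathbb E[Z-Z_{\rm good}]=o(\mathbb EZ)$.

*Proof.* Fix $q$ and reweight the law of $G$ by $L(q)/\mathbb EL(q)$. By rotation invariance, it suffices to show that $q$ is good with probability $1-o(1)$ under this law. The condition $\max_i|z_i|\le s$ holds surely.

*The variables $z_i$.* Integrating out the $b_i$ gives the following description. Draw $\omega$ with law proportional to $H^md\nu$. Then draw the $z_i$ independently with density $re^{-\|\omega\|^2\psi^2/2}\gamma/H(\omega)$.

By Lemma C.3 and (C.4), $\mathbb P(\|\omega\|>x)\le C^nx^{-9n}$ for $x\ge1$. So we may assume $\|\omega\|\le C$, and then $1/2\le H\le C$. The factor $e^{-\|\omega\|^2\psi^2/2}$ changes the left side of (C.2) by at most $CK\mathbb E_s\psi^2\le C$. Under the new density, therefore,
$$K\,\mathbb E[u-w]\le-c\sqrt{\Lambda B},\qquad K\,\mathbb E[u^2+w^2]\le CB.$$
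Since $u\le1$, Chebyshev's inequality gives, with probability $1-O(1/n)$,
$$\sum_i(u-w)(z_i)\le-cn\sqrt{\Lambda B},\qquad\sum_iu(z_i)^2\le CnB.$$

*The vectors $b_i$.* Condition on the $z_i$, and let $\Psi=(\psi(z_i))_i\in\mathbb R^m$. By (C.3), the matrix with rows $b_i$ has the law of $M\Gamma$, where $\Gamma$ is standard Gaussian and $M=(I+\Psi\Psi^\top/\eta^2)^{-1/2}$.

The coordinates of $V$ are then independent centered Gaussians of variance at most $\eta^2$. So $\|V\|\le2\eta\sqrt n$ with high probability. Since $M$ is a contraction, (C.1) and (F2) with $U=M\operatorname{diag}(u(z_i))M$ give
$$\lambda_{\max}(\operatorname{Hess}\tilde f)\le-cn\sqrt{\Lambda B}+Cn\sqrt B$$
with high probability. We fix $\Lambda$ so large that the right side is at most $-n$. ∎

### C.5 The Second Moment

Let $Z_{\rm near}$ be the integral of $L(q)L(q')$ over pairs whose lines make an angle at most $\alpha_0$.

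**Lemma C.5.** We have $\mathbb EZ_{\rm near}\le p^{-0.22n}(\mathbb EZ)^2$ and $\mathbb EZ^2\le(1+e^{-cp}+o(1))(\mathbb EZ)^2$.

*Proof.* By independence of the atoms,
$$\mathbb EZ^2=\int\mathcal J^m\,d\nu(\omega)\,d\nu(\omega')\,dq\,dq'.$$
We split the domain into three parts.

*Nearby pairs.* Let $\alpha\le\alpha_0$ and apply Lemma C.3. The components of $\omega$ and $\omega'$ in $\operatorname{span}(q,q')$ integrate to $2\pi/\eta^2$. For the remaining components, change variables to $\omega_\perp-\omega'_\perp$ and $(\alpha/\alpha_0)\omega_\perp$. This gives
$$\iint(1+\lambda)^{-10n}\,d\omega_\perp d\omega'_\perp\le4v_{n-2}^2(\alpha_0/\alpha)^{n-2}.$$
The density of $\alpha$ is at most $n\alpha^{n-2}$, which cancels the singularity. Also $v_{n-2}\le\sqrt n\,v_{n-1}$ and $\eta^{-2}\alpha_0^{-1}\le e^n$. By (C.4),
$$\mathbb EZ_{\rm near}\le(C_\Lambda\alpha_0)^n(\mathbb EZ)^2\le p^{-0.22n}(\mathbb EZ)^2.$$

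*Distant pairs, high frequencies.* Let $\alpha>\alpha_0$ and $\max(\|\omega\|,\|\omega'\|)>\Lambda'$. By Lemma C.3 and (C.4), this part contributes at most $C_\Lambda^n(\Lambda')^{-8n}(\mathbb EZ)^2$. Choose $\Lambda'$, depending on $\Lambda$, to make this at most $e^{-n}(\mathbb EZ)^2$.

*Distant pairs, low frequencies.* Let $\|\omega\|,\|\omega'\|\le\Lambda'$. The function $h=h_{q,\omega}$ is even in $g$. It depends only on $z$ and $y=\langle g,\omega\rangle/\|\omega\|$, and
$$|h-1|\le\mathbf 1\{|z|>s\}+\mathbf 1\{|z|\le s\}\big(\tau w+\Lambda'|\psi y|\big).$$
By Lemma C.1, $\|h-1\|_2^2\le C_\Lambda/K$, and the set $\{z^2\le p\}$ contributes at most $C_\Lambda e^{-cp}/K$ to this. The complement of that set has probability at most $e^{-p/2}$. Hypercontractivity and Hölder's inequality now give
$$\xi(\rho):=K\sum_{k\ge2}\rho^k\|h_k\|_2^2\le K\|h-1\|_{1+\rho}^2\le C_\Lambda e^{-cp(1-\rho)}.$$
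For $\rho\le1/2$ we also have $\xi(\rho)\le4\rho^2\xi(1/2)$. For $\rho>1/2$, consider $\rho\le1-p^{-1/2}$ and $\rho>1-p^{-1/2}$ separately. For large $p_0$ we obtain
$$4\xi(\rho)\le\beta(\rho)\log\frac1{1-\rho^2},\qquad\beta(\rho)=\begin{cases}e^{-cp},&\rho\le1/2,\\1/10,&\rho>1/2.\end{cases}$$
The same bound holds for $h_{q',\omega'}$.

Let $R$ be the matrix of inner products between $(q,\omega/\|\omega\|)$ and $(q',\omega'/\|\omega'\|)$. Put $\rho=\|R\|$ and $\Delta=\det(I-R^\top R)\le1-\rho^2$. Both $H(\omega)$ and $H(\omega')$ are at least $1/2$. By (F3) and Cauchy–Schwarz,
$$|\mathcal J|^m\le H(\omega)^mH(\omega')^m\,\Delta^{-\beta(\rho)n}.$$
Integrate this nonnegative bound over the entire domain. Under the normalized measure $H^m\,d\nu\,dq$, the pair $(q,\omega/\|\omega\|)$ is a uniform orthonormal pair. By (F5), the integral is at most $(\mathbb EZ)^2$ times
$$\mathbb E\Delta^{-e^{-cp}n}+\big(\mathbb E\Delta^{-n/5}\big)^{1/2}\,\mathbb P(\rho>1/2)^{1/2}=1+O(e^{-cp})+o(1).$$
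Adding the three parts proves the lemma. ∎

### C.6 Counting the Spurious Minimizers

*Proof of Theorem 2.3, part 2.* Apply Chebyshev's and Markov's inequalities with Lemmas C.4 and C.5. With probability at least $1-e^{-cp}-o(1)$,
$$Z_{\rm good}\ge\tfrac12\mathbb EZ,\qquad Z_{\rm near}\le p^{-0.21n}(\mathbb EZ)^2,$$
and all $\|g_i\|$ equal $(1+o(1))\sqrt n$.

Let $\mathcal P$ be a maximal set of good points whose lines make pairwise angles at least $\alpha_0/2$. The good set can be partitioned into $|\mathcal P|$ cells, in each of which all lines are within angle $\alpha_0$ of one another. By Cauchy–Schwarz, $Z_{\rm good}^2\le|\mathcal P|\,Z_{\rm near}$. Hence $|\mathcal P|\ge p^{n/5}$.

Consider the geodesic ball of radius $m^{-5}$ around a point of $\mathcal P$. The third derivatives of $\tilde f$ are at most $Cmp^2n^{3/2}\le m^4$ there, so its Hessian is at most $-n/2$ throughout. Since $B\le K$, the gradient at the center has norm at most $2\sqrt m\,\eta\le m^{-9}$. The maximum over the ball is therefore interior, and it is a nondegenerate local maximizer.

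These balls are disjoint. In each of them $\max_i|z_i|\le s+1\le\sqrt{2\log K}+1$, which gives the stated correlation bound. ∎

## Appendix D. Optimization Landscape in Finite Sample

*Proof of Corollary 2.4.* Condition on the event of Appendix B. The coordinates of a column of $Y$ are sub-Gaussian with parameter $\|A\|\le3\sqrt K$. So a product of $k\le p$ of them has $L^2$ norm at most $m^k$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all empirical moments of order at most $p$ are within $m^{3p}/\sqrt N$ of their means.

An entry of the cumulant tensor is a sum of at most $p^p$ products of moments. The orders in each product add up to $p$, and the coefficients are at most $p!$ in modulus. Hence the gradient and Hessian of $\widehat\varphi_p-\varphi_p$ are uniformly at most $m^{C'p}/(|\kappa_p|\sqrt N)\le n^{-p}$, where $C'$ is absolute.

In the original scale, $S\ge m(16n)^{-p/2}$, so this error is $o(S/\sqrt p)$. All the gradient and curvature bounds of Appendix B survive with halved constants, including the inward gradient on the boundaries of the caps. Each minimizer moves by $O(n^{-p})$. ∎

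## Appendix E. Analysis for Incoherent Tight Frames

Here $\zeta=A^\top q$, and (A.1) applies with $a_i$ in place of $g_i$.

*Proof of Theorem 3.1, part 1.* Let $q$ be second-order critical, and let $|\zeta_1|=\cos\alpha$ be its largest correlation. Testing the Hessian toward $a_1$ gives
$$(p-1)\zeta_1^{p-2}\sin^2\alpha\le S\le K\zeta_1^{p-2}. \tag{E.1}$$
So $\zeta_1^2\ge1-K_0/(p-1)>0$.

The set $J=\{j:|\zeta_j|\ge\mu^{1/3}\}$ has at most $K\mu^{-2/3}$ elements. Gershgorin's theorem gives $\|A_J\|^2\le1+o(1)$, and thus $S\le(1+o(1))\zeta_1^{p-2}$. By (E.1), $\sin^2\alpha\le1/3+o(1)$.

We also have $\sum_{j\in J\setminus\{1\}}\zeta_j^2\le\sin^2\alpha+o(1)$. Since the gradient vanishes,
$$\cos^{p-1}\!\alpha\,\sin\alpha\le\Big\|\sum_{j\ne1}\zeta_j^{p-1}a_j\Big\|\le\sin^{p-1}\!\alpha+o(1).$$
On our range of $\alpha$, the difference $\cos^{p-1}\alpha-\sin^{p-2}\alpha$ is bounded below by a positive constant. Hence $\alpha=o(1)$. ∎

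*Proof of part 2.* Let $q=(1,\dots,1)/\sqrt n$ and $\beta^2=(n-K)/(n-1)<1$. As the first $n$ atoms, take the columns of
$$\beta(I-qq^\top)+\sqrt K\,qq^\top.$$
They have unit norm, inner product $\sqrt{K/n}$ with $q$, and mutual inner products $(K-\beta^2)/n\le n^{-1/2}$.

For the other $m'=m-n$ atoms, choose $d=(n-1)/2$ distinct frequencies $k$ at random from $\{1,\dots,\lfloor(m'-1)/2\rfloor\}$. The vectors
$$d^{-1/2}\big(\cos(2\pi jk/m'),\ \sin(2\pi jk/m')\big)_k,\qquad1\le j\le m',$$
form a UNTF of $\mathbb R^{n-1}$. Their inner products have mean $O(1/m')$. By Hoeffding's inequality for sampling without replacement, their coherence is at most $C\sqrt{\log n/n}$ with high probability. Embed them in $q^\perp$ by a uniformly random isometry. With high probability, the same bound then holds against the first $n$ atoms.

The resulting frame operator equals $K$ on $q$. On $q^\perp$ it equals $\beta^2+m'/(n-1)=K$, so $A$ is a UNTF.

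Only the first $n$ atoms contribute to the gradient and Hessian at $q$. Their projections onto $q^\perp$ sum to zero, so the gradient vanishes. Finally,
$$\operatorname{Hess}\varphi_p(q)=(K/n)^{p/2-1}\big(K-(p-1)\beta^2\big)\,I\succ0,$$
because $K\ge p-1$ and $\beta<1$. ∎
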